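\documentclass[10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\bc}{\bar{c}}
\newcommand{\sig}{\sigma}
\newcommand{\Pset}{\Pi_{\sig}}

\title{Exactness of Dijkstra's Algorithm for Stochastic Shortest Path
Navigation by a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot whose moves can slip faces a stochastic shortest path problem, yet
its planner is often a deterministic graph search. Arief, Akarma and Irfan
showed that nothing need be lost: if the intended moves are weighted by a
reduced cost, one run of Dijkstra's algorithm returns the optimal values and
an optimal policy. Their proof assumes nonnegative reduced costs and strict
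progress along intended optimal moves, and it combines two lemmas on paths
with the correctness theorem for Dijkstra's algorithm. We replace all three
ingredients by one induction whose step is a single chain of inequalities.
The argument never uses the signs of the reduced costs, so the nonnegativity
hypothesis can be dropped. It also yields a necessary and sufficient
condition for exactness when the weights are clipped at zero. Two examples
on a four cell map show that nonnegativity by itself is neither sufficient
nor necessary.
\end{abstract}

\section{Introduction}

Navigation on a known map with unreliable actuation is naturally modeled as a
stochastic shortest path problem, or SSP \cite{bertsekas1991}. Dijkstra's
algorithm \cite{dijkstra1959} is attractive for such maps because it treats
each cell once. Its usual extension to an SSP, however, asks for an optimal
policy under which every possible outcome lowers the optimal value
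\cite{bertsekasDP,vladimirsky2008}. A sideways slip tends to violate that
requirement.

Arief, Akarma and Irfan \cite{arief2026} avoid it by keeping only the intended
outcome of each action and moving the effect of the other outcomes into the
edge weight. Their main theorem, the exact representation result
\cite[Prop.~1]{arief2026}, says that Dijkstra's algorithm solves the SSP
exactly when these reduced costs are nonnegative. It is the basis of their
online learner DORA.

Two arguments are given there. The one in the main text asserts that a
deterministic Bellman system with nonnegative weights has only one solution.
This fails on cycles of weight zero, and we show below that the theorem can
then fail too. The one in \cite[App.~A]{arief2026} adds a strict progress
assumption and is valid. It bounds every path from below by a telescoping sum,
exhibits a path that attains the bound, and invokes the correctness of
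Dijkstra's algorithm. We know of no other proof.

We observe that no path needs to be weighed. As long as the labels assigned so
far are correct, the numbers that the algorithm compares are the optimal state
action values themselves. The least of them is the optimal value of the next
cell to be labeled.

This paper makes three contributions. First, it turns that observation into a
proof of the exact representation theorem in one paragraph, with the
nonnegativity hypothesis removed. Second, it determines exactly when the
clipped reduced costs used by DORA return the optimal values. This covers
every instance on which the main text version of the theorem is true. Third,
it gives two small examples that separate exactness from nonnegativity.

Earlier work is discussed in Section~\ref{sec:related} and the model is fixed
in Section~\ref{sec:problem}. The proofs occupy Section~\ref{sec:method} and
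the examples Section~\ref{sec:ex}. Sections~\ref{sec:disc}
and~\ref{sec:concl} contain a discussion and the conclusion.

\section{Related Work}\label{sec:related}

\subsection{Label Setting Beyond Deterministic Graphs}

Induction on the set of settled vertices goes back to Dijkstra
\cite{dijkstra1959}. Tsitsiklis \cite{tsitsiklis1995} applied label setting to
stochastic problems that arise from the Eikonal equation. Bertsekas
\cite{bertsekasDP} showed that a consistently improving optimal policy
suffices in a general SSP. Vladimirsky \cite{vladimirsky2008} and Gaspard and
Vladimirsky \cite{gaspard2023} give conditions on the costs that guarantee
such a policy. General correctness criteria are developed by Ciesielski,
Falc\~ao and Miranda \cite{ciesielski2018} for path value functions and by
Sanada et al.\ \cite{sanada2026} for coalgebras. The device we use, comparison
with an unsettled state of least true value, is standard in this literature.
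What we add is the remark that on reduced costs it proves the whole theorem of
\cite{arief2026} at once, whatever their signs.

\subsection{Determinization and Reweighting}

Planning on a model with fewer outcomes is a well established technique
\cite{yoon2007,pineda2019}, and so is shifting edge weights by a vertex
potential \cite{edmonds1972,johnson1977}. We take the reduced cost, the
progress assumption and the clipping rule from \cite{arief2026}. To our
recollection, the idea of charging ignored outcomes to the action cost through
optimal values already appears in the cost adjusted reduced models of
Saisubramanian, Zilberstein and Shenoy \cite{sai2018}. None of the results in
these papers is used in our proofs.

\section{Problem Formulation}\label{sec:problem}

The model is that of \cite{arief2026}. Its states are a finite set $X$ of
cells, one of which is the goal $g$, and a crash state. The goal and the crash
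state are absorbing, with terminal costs $0$ and $c_{\mathrm{de}} \ge 0$. At
any other state $s$, each of finitely many actions $a$ has a mean cost
$\bc(s,a)$ and a successor distribution $P(\cdot|s,a)$.

The cell at which an action aims is denoted by $\sig(s,a) \in X$. With
positive probability the move is carried out as commanded, so that the robot
arrives there or crashes on entering. The pairs $(s,a)$ for which $\sig$ is
defined form the edge set $E$ of the determinized graph, where $(s,a)$ leads
from $s$ to $\sig(s,a)$.

\begin{assumption}\label{as:reach}
Every cell has a path to $g$ in the determinized graph, and all step costs lie
in $[c_{\min}, c_{\max}]$ for some $c_{\min} > 0$.
\end{assumption}

As in \cite[App.~A]{arief2026}, $V^\star$ is the least expected total cost
until absorption, with no horizon cutoff, and
\[
Q^\star(s,a) = \bc(s,a) + \sum_{s'} P(s'|s,a)\, V^\star(s').
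\]
We use the basic theorem on finite SSPs \cite{bertsekas1991}, as
\cite{arief2026} does. If step costs are positive and some policy is absorbed
almost surely from every state, then $V^\star$ is the unique real solution,
with the given terminal values, of the Bellman equation
\begin{equation}
V^\star(s) = \min_a Q^\star(s,a),
\label{eq:bellman}
\end{equation}
and a stationary policy is optimal if and only if it attains this minimum at
every nonterminal state. Assumption~\ref{as:reach} supplies both hypotheses,
since one may always aim along a path to $g$ with fewest edges. An action that
attains the minimum is called optimal.

The second hypothesis is Assumption~2 of \cite{arief2026}.

\begin{assumption}[Strict progress]\label{as:progress}
Some optimal policy $\pi^\star$ satisfies
$V^\star(\sig(s,\pi^\star(s))) < V^\star(s)$ at all cells $s \ne g$.
\end{assumption}

\section{Method}\label{sec:method}

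\subsection{The Oracle and Its Policy Class}

Algorithm~\ref{alg:dijkstra} is Dijkstra's algorithm, run backward from the
goal. It grows a set $F$ of settled cells with labels $d$. An edge $(s,a)$
\emph{enters} $F$ if $s \notin F$ and $\sig(s,a) \in F$, and its \emph{key} is
then $w(s,a) + d(\sig(s,a))$. The familiar heap implementation makes the same
selection by storing the least key at each unsettled cell. Ties may be broken
in any way.

\begin{algorithm}[t]
\caption{Backward Dijkstra with real weights $w$ on $E$}
\label{alg:dijkstra}
\begin{algorithmic}[1]
\State $F \gets \{g\}$, \; $d(g) \gets 0$
\While{some edge enters $F$}
  \State select an entering edge $(s,a)$ of least key
  \State $d(s) \gets w(s,a) + d(\sig(s,a))$
  \State $\pi(s) \gets a$, \; $F \gets F \cup \{s\}$
\EndWhile
\State \Return $(d, \pi)$
\end{algorithmic}
\end{algorithm}

\begin{definition}\label{def:class}
Write $(d_w, \pi_w)$ for the output of Algorithm~\ref{alg:dijkstra}, and put
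$\Pset = \{\pi_w : w \ge 0\}$. A policy is \emph{greedy} for $w$ if it
minimizes $w(s,a) + d_w(\sig(s,a))$ at each cell $s \ne g$.
\end{definition}

For $w \ge 0$ these are the objects of \cite[App.~A]{arief2026}, namely the
distances to $g$ and the policy of a shortest path tree. Our proofs use only
the selection rule.

\subsection{Exactness from One Induction}

\begin{definition}[\cite{arief2026}]\label{def:rc}
Each edge $(s,a) \in E$ has reduced cost
\begin{equation}
w^\star(s,a) = Q^\star(s,a) - V^\star(\sig(s,a)).
\label{eq:rc}
\end{equation}
\end{definition}

\begin{proposition}[Exact representation]\label{prop:exact}
Under Assumptions~\ref{as:reach} and~\ref{as:progress}, and whatever the signs
of the reduced costs, $d_{w^\star} = V^\star$ on $X$ and $\pi_{w^\star}$ is
optimal.
\end{proposition}

\begin{proof}
We show by induction that $d = V^\star$ on $F$ and that every recorded action
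is optimal. This holds for $F = \{g\}$. Suppose it holds for the current
$F \ne X$. By \eqref{eq:rc}, the key of each entering edge is its $Q^\star$
value. Let $u$ minimize $V^\star$ on $X \setminus F$. The cell
$\sig(u,\pi^\star(u))$ has smaller value and so lies in $F$, that is,
$(u,\pi^\star(u))$ enters $F$. The algorithm therefore selects an edge
$(s,a)$, and
\[
V^\star(s) \le Q^\star(s,a) \le Q^\star(u,\pi^\star(u))
= V^\star(u) \le V^\star(s),
\]
where the inequalities come from \eqref{eq:bellman}, the selection rule and
the choice of $u$. Hence the new label $Q^\star(s,a)$ equals $V^\star(s)$, and
$a$ is optimal.
\end{proof}

When $w^\star \ge 0$ we have $\pi_{w^\star} \in \Pset$, so the class contains
an optimal policy and one call finds it. This is the theorem of
\cite{arief2026}. Any other greedy policy is optimal as well, because the
quantity it minimizes is now $Q^\star(s,a)$.

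\subsection{Ties and Clipped Weights}

The same step tells us how far Assumption~\ref{as:progress} can be relaxed. We
work with the clipped weights $[w^\star]^+ = \max\{w^\star, 0\}$, which include
the case $w^\star \ge 0$. Call an edge $(s,a)$ \emph{tight} if $a$ is optimal
at $s$ and $V^\star(\sig(s,a)) \le V^\star(s)$.

\begin{proposition}[Sharp condition]\label{prop:sharp}
Let Assumption~\ref{as:reach} hold and let $w = [w^\star]^+$. Then
$d_w = V^\star$ on $X$ if and only if every cell has a path of tight edges to
$g$. In that case $\pi_w \in \Pset$ is optimal, as is every policy that is
greedy for $w$.
\end{proposition}

\begin{proof}
By \eqref{eq:bellman} and \eqref{eq:rc}, an edge $(s,a)$ with $t = \sig(s,a)$
satisfies
\begin{equation}
w(s,a) + V^\star(t) = \max\{Q^\star(s,a), V^\star(t)\} \ge V^\star(s),
\label{eq:max}
\end{equation}
with equality precisely when it is tight.

Suppose the tight paths exist and, inductively, $d = V^\star$ on $F \ne X$.
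Let $u$ minimize $V^\star$ on $X \setminus F$. Some edge of a tight path from
$u$ to $g$ enters $F$. Its key is the value of the cell it leaves, which is at
most $V^\star(u)$. So the selected edge $(s,a)$ has a key $\kappa$ with
\[
V^\star(s) \le \kappa \le V^\star(u) \le V^\star(s),
\]
and the new label is $V^\star(s)$.

Conversely, suppose $d_w = V^\star$ on $X$. Each selected edge then gives
equality in \eqref{eq:max} and is tight. It points to a cell settled earlier,
so following selected edges leads to $g$. Finally, since each cell $s \ne g$
has a tight edge, \eqref{eq:max} shows that greedy edges are tight too. All of
these edges therefore carry optimal actions.
\end{proof}

Assumption~\ref{as:progress} implies this condition, because the edges of
$\pi^\star$ are then tight and contain no cycle. Strict progress thus places
an optimal policy in $\Pset$ even when some reduced costs are negative.

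\subsection{Consequence for DORA}

With the true costs and kernel and no exploration bonus, one inner iteration
of DORA \cite[Alg.~1]{arief2026} takes labels $d$, with the crash label held
at $c_{\mathrm{de}}$, and forms
\[
w(s,a) = \Big[ \bc(s,a) + \sum_{s'} P(s'|s,a)\, d(s') - d(\sig(s,a)) \Big]^+ .
\]
It then replaces $d$ on $X$ by $(1-\alpha) d + \alpha d_w$, where
$0 < \alpha \le 1$. The next statement removes the sign hypothesis from
\cite[Prop.~3]{arief2026}.

\begin{proposition}[Fixed point]\label{prop:fp}
Under Assumption~\ref{as:reach}, this iteration fixes $V^\star$ if and only if
every cell has a path of tight edges to $g$. The policy returned at that fixed
point is optimal.
\end{proposition}

\begin{proof}
At $d = V^\star$ the weights are $[w^\star]^+$, and the labels stay fixed
exactly when $d_w = V^\star$ on $X$. Apply Proposition~\ref{prop:sharp}.
\end{proof}

\section{Examples}\label{sec:ex}

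\subsection{Setup}

Both examples use the walled $2 \times 2$ map
\[
\begin{array}{|c|c|}
\hline
y & z \\ \hline
g & x \\ \hline
\end{array}
\]
with the motion model of \cite{arief2026}, slip probability $0.1$ and no
dynamic obstacles. A move reaches its target with probability $0.9$, slips to
the other adjacent cell with probability $0.05$, and is stopped by a wall with
probability $0.05$. Table~\ref{tab:ex} lists the mean costs, bump costs
included. Moves aimed at a wall are omitted. Allowing them at cost $50$, which
exceeds every value, would change nothing.

Each entry of the table takes one line to check. For instance, the move
$z \to x$ in instance A has
\[
Q^\star = 1 + 0.9 \cdot 40 + 0.05 \cdot 20 + 0.05 \cdot 40 = 40.
\]
In both instances the stated values satisfy \eqref{eq:bellman}, so by
uniqueness they are the optimal values.

\begin{table}[t]
\centering
\caption{Two instances on the four cell map}
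\label{tab:ex}
\footnotesize
\begin{tabular}{ccrrrrrr}
\toprule
 & & \multicolumn{3}{c}{Instance A} & \multicolumn{3}{c}{Instance B} \\
\multicolumn{2}{c}{$V^\star$ at $(x,y,z)$}
 & \multicolumn{3}{c}{$(40,20,40)$} & \multicolumn{3}{c}{$(20,20,40)$} \\
\cmidrule(lr){3-5} \cmidrule(lr){6-8}
Move & Slips to & $\bc$ & $Q^\star$ & $w^\star$ & $\bc$ & $Q^\star$ & $w^\star$ \\
\midrule
$x \to g$ & $z$ & $50$ & $54$ & $54$ & $17$ & $20$ & $20$ \\
$x \to z$ & $g$ & $2$  & $40$ & $0$  & $2$  & $39$ & $-1$ \\
$y \to g$ & $z$ & $17$ & $20$ & $20$ & $17$ & $20$ & $20$ \\
$y \to z$ & $g$ & $50$ & $87$ & $47$ & $50$ & $87$ & $47$ \\
$z \to x$ & $y$ & $1$  & $40$ & $0$  & $19$ & $40$ & $20$ \\
$z \to y$ & $x$ & $50$ & $72$ & $52$ & $50$ & $71$ & $51$ \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Nonnegativity Is Not Sufficient}

Instance A satisfies Assumption~\ref{as:reach} and $w^\star \ge 0$. The optimal
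policy shuttles between $x$ and $z$ until a slip carries the robot out.
Algorithm~\ref{alg:dijkstra} settles $y$, $x$ and $z$ with labels $20$, $54$
and $54$. Thus $d_{w^\star}(x) \ne V^\star(x)$, and the recorded move
$x \to g$ is not optimal.

The uniqueness claim in the main text of \cite{arief2026} also fails here. The
system $d(s) = \min_a \{ w^\star(s,a) + d(\sig(s,a)) \}$ with $d(g) = 0$ is
solved by $d(y) = 20$ and $d(x) = d(z) = \theta$ for every
$\theta \in [0,54]$. Some progress condition must therefore be part of the
theorem.

\subsection{Nonnegativity Is Not Necessary}

In instance B the move $x \to z$ has reduced cost $-1$, so the theorem of
\cite{arief2026} does not apply. The optimal moves $x \to g$, $y \to g$ and
$z \to x$ each lower the value by $20$. Propositions~\ref{prop:exact}
and~\ref{prop:sharp} therefore give exactness, with or without clipping.

\section{Discussion}\label{sec:disc}

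\subsection{What the Induction Replaces}

The proof in \cite[App.~A]{arief2026} passes through the shortest path
distance. Its two lemmas identify that distance with $V^\star$. Dijkstra's
theorem, which needs an induction of its own, identifies it with the labels. A
last step identifies the policy. Our proof compares the labels with $V^\star$
directly, and one chain gives the lower bound, the upper bound and the optimal
action together. Its only outside input is the Bellman theory of
Section~\ref{sec:problem}, which both proofs share.

\subsection{Why the Signs Do Not Matter}

The earlier proof needs nonnegativity in order to cite Dijkstra's theorem. Our
chain shows that cells are settled in nondecreasing order of $V^\star$. If
$w^\star(s,a) < 0$, then
$V^\star(s) \le Q^\star(s,a) < V^\star(\sig(s,a))$, so $s$ is settled before
$\sig(s,a)$. A negative edge therefore never enters $F$.

This bears on an experiment in \cite[Sec.~V-C]{arief2026}. At slip probability
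$0.45$ only $92.8$ percent of the reduced costs are nonnegative, and yet the
resulting policy is found to be optimal. Proposition~\ref{prop:sharp} predicts
this outcome whenever strict progress holds.

\subsection{Limitations}

As in \cite{arief2026}, the weights are defined through $V^\star$, so
exactness is a statement about representation and does not solve an SSP from
scratch. Proposition~\ref{prop:sharp} characterizes exactness of the labels,
and we do not claim that its condition is necessary for $\Pset$ to contain an
optimal policy. We also do not treat the convergence of the inner iteration or
the separate regret bound in the appendix of \cite{arief2026}.

\section{Conclusion}\label{sec:concl}

On reduced costs, and under strict progress, Dijkstra's algorithm compares
optimal state action values and settles the cells in order of optimal value.
One induction establishes this and proves the exact representation theorem of
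Arief, Akarma and Irfan without its nonnegativity hypothesis. For the clipped
weights, the labels are exact precisely when every cell is joined to the goal
by intended optimal moves that never raise the value.

\end{document}
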